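\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,mathtools,booktabs,times}
\usepackage[round]{natbib}
\usepackage[ruled,linesnumbered]{algorithm2e}
\usepackage[hidelinks]{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{assumption}[theorem]{Assumption}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}

\newcommand{\cA}{\mathcal A}
\newcommand{\cX}{\mathcal X}
\newcommand{\cF}{\mathcal F}
\newcommand{\cV}{\mathcal V}
\newcommand{\cN}{\mathcal N}
\newcommand{\E}{\mathbb E}
\newcommand{\R}{\mathbb R}
\newcommand{\one}{\mathbf 1}
\DeclareMathOperator{\pa}{pa}
\DeclareMathOperator*{\argmin}{arg\,min}

\title{A Short Regret Proof for Contextual Non-Convex Bandits\\
with Two-Point Feedback}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

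\begin{abstract}
We give a short, self-contained proof of the main theorem of Eldowa and Gaillard
on adversarial contextual bandits with Lipschitz losses and two-point feedback.
The assumptions, the algorithm and its tuning are unchanged, and the leading
constant drops from $32$ to $24$. The proof tracks one number, the Lagrange
multiplier of the update. Subtracting the optimality conditions of two
consecutive rounds and using $\ln u\le u-1$ bounds its growth, and every level
of the policy tree except the sampled one cancels from this bound. No general
regret inequality for regularized leaders is needed. The same optimality
condition also verifies the product formula behind the efficient implementation
for Lipschitz policies.
\end{abstract}

\section{Introduction}

When losses are Lipschitz but not convex, a learner who sees one loss value per
round suffers regret of order $T^{2/3}$ already on an interval
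\citep{kleinberg2008}. Comparing two nearby actions is more informative, because
the difference of their losses is small and can be estimated with little
variance. \citet{eldowagaillard2026} showed that this advantage persists when
the learner receives contexts and competes with a nonparametric class of
policies. Their rates all come from one theorem, which is the subject of this
note.

\paragraph{Setting.}
Let $(\cA,\rho)$ be a metric space of actions with finite diameter, let $\cX$ be
a set of contexts, and let $\Pi$ be a class of maps from $\cX$ to $\cA$.
Contexts $x_1,\dots,x_T$ and $1$-Lipschitz losses
$\ell_1,\dots,\ell_T\colon\cA\to\R$ are fixed in advance. In round $t$ the
learner is shown $x_t$, plays $A_{t,1},A_{t,2}\in\cA$, and is told only
$\ell_t(A_{t,1})-\ell_t(A_{t,2})$. Its regret is
\[
  R_T\coloneqq \E\sum_{t=1}^T\frac{\ell_t(A_{t,1})+\ell_t(A_{t,2})}{2}
  -\inf_{\pi\in\Pi}\sum_{t=1}^T\ell_t(\pi(x_t))\,.
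\]
The algorithm of Eldowa and Gaillard runs follow-the-regularized-leader (FTRL)
on the leaves of a tree of policies, with one entropy term for each level. We
ask whether it can be analyzed as directly as ordinary exponential weights.

\paragraph{Contributions.}
We show that it can.
\begin{itemize}
\item \emph{A short proof of the generic bound (Section~\ref{sec:generic}).}
A round of the algorithm adds a single number to a single set of leaves, and
this set is determined at a single level of the tree. The effect of such a
change can be read off the optimality condition of the update
(Lemma~\ref{lem:step}). This removes the need for a regret inequality for nested
regularizers, and for the loss estimates at internal nodes that such an
inequality takes as input. The whole proof is in Appendix~\ref{app:generic}, and
it quotes no result from online learning. Table~\ref{tab:proofs} compares it
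with the original.

\item \emph{Consequences (Sections~\ref{sec:concrete} and~\ref{sec:product}).}
For completeness we deduce the concrete rates. We then use the optimality
condition again to check the factorized form of the update by substitution, in
place of two inductions over the levels.
\end{itemize}

\begin{table}[t]
\centering\small
\begin{tabular}{p{0.16\textwidth}p{0.40\textwidth}p{0.33\textwidth}}
\toprule
\textbf{Step} & \textbf{\citet{eldowagaillard2026}} & \textbf{This note}\\
\midrule
Update & Regret inequality for nested FTRL, adapted from \citet{eldowa2026}
& Two copies of \eqref{eq:identity}, and $\ln u\le u-1$\\[3pt]
Estimator & Split into estimates at internal nodes, whose means are computed and
added back up & Mean computed directly at a leaf\\[3pt]
Quadratic term & Second moments of all node estimates, regrouped by pairs of
actions & Mean of one inverse probability\\
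\bottomrule
\end{tabular}
\caption{The two proofs of Theorem~\ref{thm:main}.}
\label{tab:proofs}
\end{table}

\paragraph{Relation to previous work.}
The theorem, the algorithm and the trees used below are all due to
\citet{eldowagaillard2026}. Our contribution is the analysis, which draws on
three lines of work.
\begin{itemize}
\item \emph{Chaining with two-point feedback.}
Hierarchical covers were used in online learning by \citet{cesa1999},
\citet{gaillard2015} and \citet{cesa2017}, among others. \citet{eldowa2026}
proposed to compare two actions coupled at a random level of a tree, and
\citet{eldowagaillard2026} extended this to policies. The proof in the latter
paper is the only earlier one we know of. It consists of seven lemmas on the
sampling and the estimator, a proposition, and an FTRL inequality stated as an
adaptation of Lemma~16 of \citet{eldowa2026}. We keep three of its observations:
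the two actions are close, their conditional mean losses telescope over the
levels, and the cost of importance weighting is a number of action pairs.

\item \emph{Nested entropies.}
Sums of entropies at several scales appear in competitive analysis
\citep{bubeck2018} and in statistical learning, where \citet{asadi2020} compute
the minimizer using the chain rule. For bandits, \citet{martin2022} analyze this
regularizer through its convex conjugate and a Fenchel coupling.
\citet{eldowa2026} treat general nested regularizers by splitting the FTRL
regret into a bias term and a variance term, with a conjugate Bregman divergence
at every node. These tools also handle changing learning rates, and losses that
arrive at many levels at once. The theorem considered here needs neither
feature.

\item \emph{Potentials.}
With one level, our argument reduces to the classical analysis of the normalizer
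in exponential weights and EXP4 \citep{littlestone1994,auer2002}. An implicitly
defined normalizer is tracked by \citet{audibert2010}. Our multiplier also equals
the optimal value of the FTRL objective, which is a standard potential
\citep[see, e.g.,][]{abernethy2014}. The saving lies in how its increment is
bounded, by applying the usual proof of Gibbs' inequality at each level.
\end{itemize}

\paragraph{Notation.}
We write $[L]=\{1,\dots,L\}$, and $\one_C$ for the indicator of a set $C$. The
symbols $\vee$ and $\wedge$ denote maximum and minimum, and $0\ln0=0$.
Expectation given the first $t-1$ rounds is $\E_t$. Sums over $j$ run over $[L]$.

\section{A Generic Bound}\label{sec:generic}

This section recalls the policy tree and the algorithm, states the theorem, and
presents the identity on which its proof rests.

\subsection{The policy tree}

Consider a finite rooted tree with levels $\cF_0,\dots,\cF_L$, where $\cF_0$
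contains only the root. Each node $f\in\cF_j$ carries a map, also written $f$,
from $\cX$ to a finite set $\cA_j\subseteq\cA$. For $j\ge1$ its parent is
$\pa(f)\in\cF_{j-1}$. We call the members of $\cF_L$ \emph{leaves}, and write
$f_j$ for the ancestor of a leaf $f$ at level $j$, so that $f_L=f$. Distances
between maps are measured by
$\rho_\infty(f,f')\coloneqq\sup_x\rho(f(x),f'(x))$.

\begin{assumption}\label{ass:tree}
For some constants $c_1,c_2>0$:
\begin{enumerate}
\item every $\pi\in\Pi$ has a leaf $f$ with $\rho_\infty(\pi,f)\le c_12^{-L}$;
\item $\rho_\infty(\pa(f),f)\le c_22^{1-j}$ for all $j\in[L]$ and $f\in\cF_j$.
\end{enumerate}
\end{assumption}

The number of action pairs that occur between levels $j-1$ and $j$ is
\[
  N_j\coloneqq\bigl|\{(\pa(f)(x),f(x)) : f\in\cF_j,\ x\in\cX\}\bigr|\,.
\]
Eldowa and Gaillard denote it by $|\cA_{j-1\to j}|$. In round $t$, the
\emph{block} of a leaf $f$ at level $j$ is
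\[
  C_{t,j}(f)\coloneqq\{h\in\cF_L : h_{j-1}(x_t)=f_{j-1}(x_t),\
  h_j(x_t)=f_j(x_t)\}\,.
\]
The blocks at level $j$ partition the leaves into at most $N_j$ sets. Whether a
leaf $h$ belongs to a given one of them depends only on the node $h_j$, since
$h_{j-1}=\pa(h_j)$.

\subsection{Algorithm and regret bound}

For a distribution $p$ on the leaves and a node $v\in\cF_j$, let
$p[v]\coloneqq p(\{f:f_j=v\})$. Given learning rates $\eta_1,\dots,\eta_L$, the
regularizer is
\[
  \psi(p)\coloneqq\sum_j\frac1{\eta_j}\sum_{v\in\cF_j}p[v]\ln p[v]\,.
\]
Algorithm~\ref{alg:main} is Algorithm~1 of \citet{eldowagaillard2026}, written
in terms of blocks. Their estimator vanishes outside $C_t$, and on $C_t$ the
conditional probability in its denominator equals $p_t(C_t)$.

\begin{algorithm}[t]
\DontPrintSemicolon
\KwIn{a tree, learning rates $(\eta_j)$, shifts $(b_j)$, a distribution $\delta$
on $[L]$}
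$Y_0=0$\;
\For{$t=1,2,\dots$}{
  $p_t=\argmin_p\ \langle Y_{t-1},p\rangle+\psi(p)$, over distributions on
  $\cF_L$\;
  receive $x_t$; draw a leaf $g\sim p_t$ and, independently, a level
  $j_t\sim\delta$\;
  draw $g'\sim p_t$ conditioned on $g'_{j_t}(x_t)=g_{j_t}(x_t)$\;
  draw $g''\sim p_t$ conditioned on $g''_{j_t-1}(x_t)=g_{j_t-1}(x_t)$\;
  play $A_{t,1}=g'(x_t)$ and $A_{t,2}=g''(x_t)$\;
  $Z_t=\ell_t(A_{t,1})-\ell_t(A_{t,2})+b_{j_t}$ and $C_t=C_{t,j_t}(g)$\;
  $\hat y_t=\dfrac{Z_t}{\delta_{j_t}\,p_t(C_t)}\,\one_{C_t}$ and
  $Y_t=Y_{t-1}+\hat y_t$\;
}
\caption{Policy-tree FTRL \citep{eldowagaillard2026}}\label{alg:main}
\end{algorithm}

\begin{theorem}\label{thm:main}
Suppose that Assumption~\ref{ass:tree} holds, and run Algorithm~\ref{alg:main}
with
\[
  b_j=c_22^{3-j},\qquad
  \delta_j\propto2^{-2j/3}\bigl(N_j\ln|\cF_j|\bigr)^{1/3},\qquad
  \eta_j=\sqrt{\frac{\delta_j\ln|\cF_j|}{c_2^2\,2^{8-2j}\,TN_j}}\,.
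\]
Then
\[
  R_T\le24\,c_2\Biggl(\sum_{j=1}^L2^{-2j/3}\bigl(N_j\ln|\cF_j|\bigr)^{1/3}
  \Biggr)^{3/2}\sqrt T+c_12^{-L}T\,.
\]
\end{theorem}

This is the theorem of Section~2 of \citet{eldowagaillard2026}, with $24$ in
place of $32$. The proof is in Appendix~\ref{app:generic}. It starts from the
Lagrange condition for the minimizer $p$ of $\langle Y,p\rangle+\psi(p)$: there
is a number $\lambda(Y)$ such that
\begin{equation}\label{eq:identity}
  Y(f)+\sum_j\frac{\ln p[f_j]}{\eta_j}=\lambda(Y)
  \qquad\text{for every leaf }f\,.
\end{equation}
The logarithms are nonpositive, so $\lambda(Y_t)$ never exceeds the estimated
cumulative loss of any leaf. It remains to show that $\lambda(Y_t)$ grows fast
enough. Because \eqref{eq:identity} holds at every leaf, the difference of two
instances of it may be averaged under any distribution. We average under the
\emph{updated} distribution, and only the level $j_t$ is then left in the lower
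bound. We never have to find out how the update moves mass at the other levels.

\section{A Concrete Rate}\label{sec:concrete}

We now recall how a tree is built from covers, and what
Theorem~\ref{thm:main} gives for it. Let $D$ be the diameter of $\cA$, and let
$\cN(\cdot\,;\epsilon)$ denote covering numbers by closed balls of radius
$\epsilon$. For $\Pi$ the metric is $\rho_\infty$, and the centers may be any
maps from $\cX$ to $\cA$.

Following \citet{eldowagaillard2026}, let $\cA_j$ be a maximal set of actions at
pairwise distances greater than $D2^{-j}$. To obtain $\cF_j$, take a smallest
$D2^{-j}$-cover of $\Pi$ and round the values of its members to nearest points
of $\cA_j$. Each policy is then within $2D2^{-j}$ of a node in $\cF_j$, and each
such node is within $2D2^{-j}$ of a policy. To choose the parent of
$f\in\cF_j$, pick a policy within $2D2^{-j}$ of $f$, and then a node of
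$\cF_{j-1}$ within $4D2^{-j}$ of that policy. Assumption~\ref{ass:tree} holds
with $c_1=2D$ and $c_2=3D$.

\begin{corollary}\label{cor:rates}
Let $d,\gamma\ge0$, and suppose that for all $\epsilon\in(0,D]$,
\[
  \cN(\cA;\epsilon)\le K_1(D/\epsilon)^d
  \qquad\text{and}\qquad
  \ln\cN(\Pi;\epsilon)\le K_2(D/\epsilon)^\gamma\,.
\]
Suppose also that every ball in $\cA$ is covered by at most $2^{d_0}$ balls of
half its radius. Put $r=(d+\gamma)\vee2$, assume $\log_2T\ge r$, and take
$L=\lfloor(\log_2T)/r\rfloor$. On the tree above, with the tuning of
Theorem~\ref{thm:main},
\[
  R_T\le4D\bigl(18\sqrt{K_1K_2}\,4^{d_0}+1\bigr)\Lambda^{3/2}\,T^{1-1/r},
  \quad\text{where}\quad
  \Lambda\coloneqq\bigl|1-2^{-(d+\gamma-2)/3}\bigr|^{-1}\wedge\frac{\log_2T}2\,.
\]
\end{corollary}

The regret is therefore of order $\sqrt T$ if $d+\gamma<2$, of order
$\sqrt T(\ln T)^{3/2}$ if $d+\gamma=2$, and of order $T^{1-1/(d+\gamma)}$
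otherwise. The deduction, given in Appendix~\ref{app:concrete}, is that of
Eldowa and Gaillard.

\section{A Factorized Update for Lipschitz Policies}\label{sec:product}

For Lipschitz policies, \citet{eldowagaillard2026} implement the algorithm in
time $O(\ln T)$ per round, in fixed dimension. They do so by choosing a tree on
which $p_t$ is a product of small conditional distributions. We show that this
product formula follows from \eqref{eq:identity}. We do not revisit the covering
property of their tree or their operation count.

\subsection{A tree of labellings}

Let $\cV_0=\{\cX\},\cV_1,\dots,\cV_L$ be nested finite partitions of $\cX$,
viewed as the levels of a tree with parent map $\pa$. Let $\cA_0=\{a^*\}$, and
for each $a\in\cA_{j-1}$ fix a nonempty set $S_j(a)\subseteq\cA_j$. A node of
$\cF_j$ is a labelling $\theta$ of the cells of $\cV_0,\dots,\cV_j$ such that
$\theta_{\cX}=a^*$ and $\theta_v\in S_k(\theta_{\pa(v)})$ for all $k\in[j]$ and
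$v\in\cV_k$. It plays $\theta_v$ on the cell $v\in\cV_j$, and its parent is
obtained by forgetting the labels of $\cV_j$. Eldowa and Gaillard use dyadic
cubes and $S_j(a)=a+2^{-j-1}\{-3,-1,1,3\}^d$.

\subsection{The product formula}

In this tree a block is specified by the labels of one cell and of its parent.
Hence every $Y_t$ has the form
\begin{equation}\label{eq:separable}
  Y(\theta)=\sum_j\sum_{v\in\cV_j}G_v(\theta_v,\theta_{\pa(v)})
\end{equation}
for some functions $G_v$. Put $H_j\coloneqq\sum_{k=j}^L1/\eta_k$. Starting from
the finest cells, where the first sum below is empty, define for $v\in\cV_j$
\[
  \omega_v(a')\coloneqq\sum_{u:\,\pa(u)=v}s_u(a'),\qquad
  Q_v(a'\mid a)\coloneqq
  \exp\Bigl(\frac{s_v(a)-G_v(a',a)-\omega_v(a')}{H_j}\Bigr)\,.
\]
Here $s_v(a)$ is the number that makes $Q_v(\cdot\mid a)$ a distribution on
$S_j(a)$. At the root only $\omega_{\cX}$ is defined.

\begin{proposition}\label{prop:product}
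If $Y$ has the form \eqref{eq:separable}, then $\langle Y,p\rangle+\psi(p)$ is
minimized by
\[
  q(\theta)\coloneqq\prod_{j=1}^L\prod_{v\in\cV_j}
  Q_v(\theta_v\mid\theta_{\pa(v)})\,.
\]
\end{proposition}

The proof, in Appendix~\ref{app:product}, substitutes $q$ into
\eqref{eq:identity}.

\section*{AI Disclosure}
This note, including its proofs, was produced by Claude, an AI system.

\appendix

\section{Analysis of Algorithm~\ref{alg:main}}\label{app:generic}

This appendix proves Theorem~\ref{thm:main}. Throughout,
Assumption~\ref{ass:tree} holds, $b_j=c_22^{3-j}$, and all $\eta_j$ and
$\delta_j$ are positive. The last paragraph covers levels with a single node,
where the prescribed tuning degenerates. All random variables take finitely many
values.

\begin{lemma}\label{lem:identity}
For every $Y\colon\cF_L\to\R$, the function $\langle Y,p\rangle+\psi(p)$ has a
unique minimizer among distributions on the leaves. A distribution $p$ is this
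minimizer if and only if it has full support and satisfies \eqref{eq:identity}
for some number $\lambda(Y)$.
\end{lemma}

\begin{proof}
The objective is continuous, and strictly convex because of its term at level
$L$. If $p(f)=0$, mix $p$ with the point mass at $f$, giving the latter weight
$\epsilon$. This changes the term $p(f)\ln p(f)/\eta_L$ by
$\epsilon\ln\epsilon/\eta_L$, and by convexity it raises the other terms by at
most $O(\epsilon)$. So the minimizer has full support. A distribution with full
support is optimal exactly when the partial derivatives
$Y(f)+\sum_j(1+\ln p[f_j])/\eta_j$ are the same for all $f$, which is
\eqref{eq:identity}.
\end{proof}

\begin{lemma}\label{lem:step}
Let $p$ be the minimizer for $Y$, and let $k\in[L]$. Let $C$ be a set of leaves
such that $\one_C(f)$ depends only on $f_k$. Then for every $z\ge0$,
\[
  \lambda(Y+z\one_C)-\lambda(Y)\ge p(C)\Bigl(z-\frac{\eta_kz^2}2\Bigr)\,.
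\]
\end{lemma}

\begin{proof}
Let $q$ be the minimizer for $Y+z\one_C$. Put $w_k=\exp(-\eta_kz\one_C)$, and
$w_j=1$ for $j\ne k$. Subtracting the two instances of \eqref{eq:identity} and
using $-\ln u\ge1-u$ gives, for every leaf $f$,
\[
  \lambda(Y+z\one_C)-\lambda(Y)
  =-\sum_j\frac1{\eta_j}\ln\frac{w_j(f)\,p[f_j]}{q[f_j]}
  \ge\sum_j\frac1{\eta_j}\Bigl(1-\frac{w_j(f)\,p[f_j]}{q[f_j]}\Bigr)\,.
\]
Average over $f\sim q$. Since $w_j(f)$ depends only on $f_j$, the ratio
$w_j(f)p[f_j]/q[f_j]$ has mean $\sum_fp(f)w_j(f)$. Thus every term with $j\ne k$
averages to zero, and the remaining term averages to
$p(C)(1-e^{-\eta_kz})/\eta_k$. Finally, $1-e^{-u}\ge u-u^2/2$ for $u\ge0$.
\end{proof}

Let $\mu_t\coloneqq\frac12\E_t[\ell_t(A_{t,1})+\ell_t(A_{t,2})]$ and
$B\coloneqq\sum_jb_j$.

\begin{lemma}\label{lem:round}
In every round, $0\le Z_t\le2b_{j_t}$ and $\E_t[Z_t\mid j_t]=b_{j_t}$. Moreover,
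for every leaf $f$,
\begin{equation}\label{eq:mean}
  \E_t[\hat y_t(f)]=\ell_t(f(x_t))-\mu_t+B\,.
\end{equation}
\end{lemma}

\begin{proof}
If $j_t=j$, the two played actions are the ends of the chain
\[
  g'_L(x_t),\ \dots,\ g'_j(x_t)=g_j(x_t),\quad
  g_{j-1}(x_t)=g''_{j-1}(x_t),\ \dots,\ g''_L(x_t)\,.
\]
For each $k=j,\dots,L$, the chain makes two steps between levels $k-1$ and $k$,
each of length at most $c_22^{1-k}$. Its total length is at most
$c_22^{3-j}=b_j$. Since $\ell_t$ is $1$-Lipschitz, $0\le Z_t\le2b_j$.

For $0\le j\le L$ and a leaf $f$, let
\[
  m_j(f)\coloneqq\E_{h\sim p_t}\bigl[\ell_t(h(x_t))\bigm|h_j(x_t)=f_j(x_t)\bigr]\,.
\]
Then $m_L(f)=\ell_t(f(x_t))$, the function $m_0$ is constant, and each $m_j$ has
mean $m_0$ under $p_t$. Given $g$ and $j_t=j$, the sampling rule says that the
two actions have expected losses $m_j(g)$ and $m_{j-1}(g)$. Averaging over
$g\sim p_t$ shows that $\E_t[Z_t\mid j_t]=b_{j_t}$ and $\mu_t=m_0$.

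The estimate $\hat y_t(f)$ vanishes outside the $L$ disjoint events
$\{j_t=j,\ g\in C_{t,j}(f)\}$. On each of them its denominator equals the
probability of that event, while $m_j(g)=m_j(f)$ and $m_{j-1}(g)=m_{j-1}(f)$.
Therefore
\[
  \E_t[\hat y_t(f)]=\sum_j\bigl(m_j(f)-m_{j-1}(f)+b_j\bigr)
  =\ell_t(f(x_t))-\mu_t+B\,.\qedhere
\]
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
Apply Lemma~\ref{lem:step} with $Y=Y_{t-1}$, $k=j_t$, $C=C_t$ and
$z=Z_t/(\delta_{j_t}p_t(C_t))$. As $0\le Z_t\le2b_{j_t}$,
\[
  \lambda(Y_t)-\lambda(Y_{t-1})\ge\frac{Z_t}{\delta_{j_t}}
  -\frac{2\eta_{j_t}b_{j_t}^2}{\delta_{j_t}^2\,p_t(C_t)}\,.
\]
Given $j_t=j$, the variable $Z_t$ has mean $b_j$. Also, each block $C$ at level
$j$ is selected with probability $p_t(C)$, so the mean of $1/p_t(C_t)$ is the
number of these blocks, which is at most $N_j$. Hence
\[
  \E_t[\lambda(Y_t)-\lambda(Y_{t-1})]\ge B-V,
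  \qquad\text{where}\quad
  V\coloneqq\sum_j\frac{2\eta_jb_j^2N_j}{\delta_j}\,.
\]
Subtract \eqref{eq:mean}, sum over $t$, and take expectations. For every leaf
$f$,
\[
  \E\sum_{t=1}^T\bigl(\mu_t-\ell_t(f(x_t))\bigr)
  \le\E\bigl[\lambda(Y_T)-Y_T(f)\bigr]-\lambda(0)+TV\,.
\]
By \eqref{eq:identity}, $\lambda(Y_T)\le Y_T(f)$. Averaging \eqref{eq:identity}
for $Y=0$ under $p_1$ gives
$\lambda(0)=\psi(p_1)\ge-\sum_j\ln|\cF_j|/\eta_j$. By
Assumption~\ref{ass:tree}, every policy has a leaf whose loss exceeds its own by
at most $c_12^{-L}$ per round. Thus
\begin{equation}\label{eq:untuned}
  R_T\le\sum_j\Bigl(\frac{\ln|\cF_j|}{\eta_j}
  +\frac{2\eta_jb_j^2N_jT}{\delta_j}\Bigr)+c_12^{-L}T\,.
\end{equation}
Write $\sigma_j=2^{-2j/3}(N_j\ln|\cF_j|)^{1/3}$ and $\sigma=\sum_j\sigma_j$. The
prescribed parameters are $\delta_j=\sigma_j/\sigma$ and
$\eta_j=(2b_j)^{-1}\sqrt{\delta_j\ln|\cF_j|/(TN_j)}$. With them, the $j$th
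summand in \eqref{eq:untuned} equals
\[
  3b_j\sqrt{TN_j\ln|\cF_j|/\delta_j}=24\,c_2\,\sigma_j\sqrt{\sigma T}\,.
\]
These terms add up to $24\,c_2\,\sigma^{3/2}\sqrt T$.
\end{proof}

\paragraph{Levels with a single node.}
If $|\cF_j|=1$, the prescribed $\delta_j$ is zero and the entropy at level $j$
vanishes identically, so this level is left out of both the sampling and $\psi$.
The proof applies with all sums over $j$ restricted to the other levels. Indeed,
all leaves share their ancestors at levels $j$ and $j-1$, so the omitted
difference $m_j-m_{j-1}$ in Lemma~\ref{lem:round} is zero. If $|\cF_L|=1$, the
only leaf is always played, and $R_T\le c_12^{-L}T$.

\section{Proofs of Section~\ref{sec:concrete}}\label{app:concrete}

\begin{proof}[Proof of Corollary~\ref{cor:rates}]
By construction $\ln|\cF_j|\le K_22^{j\gamma}$. A ball of radius $D2^{-j}$
contains at most one point of $\cA_{j-1}$, so $|\cA_{j-1}|\le K_12^{jd}$. The
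actions paired with a given $a\in\cA_{j-1}$ in the definition of $N_j$ lie in
$\cA_j$ and within $6D2^{-j}$ of $a$. Halving the radius four times covers them
by at most $16^{d_0}$ balls of radius $\frac38D2^{-j}$, and each of these
contains at most one point of $\cA_j$. Hence $N_j\le16^{d_0}K_12^{jd}$. With
$\alpha=(d+\gamma-2)/3$, Theorem~\ref{thm:main} gives
\[
  R_T\le72D\sqrt{K_1K_2}\,4^{d_0}\Bigl(\sum_j2^{\alpha j}\Bigr)^{3/2}\sqrt T
  +2D2^{-L}T\,.
\]
The geometric sum is at most
$\bigl(|1-2^{-\alpha}|^{-1}\wedge L\bigr)2^{L(r-2)/3}\le\Lambda2^{L(r-2)/3}$.
The claim follows from $T^{1/r}/2\le2^L\le T^{1/r}$ and $\Lambda\ge1$. The last
inequality holds because $\alpha\ge-2/3$ and $\log_2T\ge2$.
\end{proof}

\section{Proofs of Section~\ref{sec:product}}\label{app:product}

\begin{proof}[Proof of Proposition~\ref{prop:product}]
Sum out the labels, starting from the finest cells. This shows that $q$ is a
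distribution with full support, and that the ancestor $\theta_j$ of a leaf
$\theta$ has mass
$q[\theta_j]=\prod_{k=1}^j\prod_{v\in\cV_k}Q_v(\theta_v\mid\theta_{\pa(v)})$.
Consequently,
\begin{align*}
  Y(\theta)+\sum_j\frac{\ln q[\theta_j]}{\eta_j}
  &=\sum_j\sum_{v\in\cV_j}\Bigl(G_v(\theta_v,\theta_{\pa(v)})
    +H_j\ln Q_v(\theta_v\mid\theta_{\pa(v)})\Bigr)\\
  &=\sum_j\sum_{v\in\cV_j}\bigl(s_v(\theta_{\pa(v)})-\omega_v(\theta_v)\bigr)
  =\omega_{\cX}(a^*)\,.
\end{align*}
In the last step, the terms $s_v$ over the children of a cell $u$ add up to
$\omega_u(\theta_u)$, so only the root survives. The result does not depend on
$\theta$, and Lemma~\ref{lem:identity} shows that $q$ is the minimizer.
\end{proof}

\end{document}
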